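\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1}}

\title{Node-Stable Hypergraph Projections and Their Optimal Degree Blowup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In email, group chats and similar data, each record belongs to several people. Private algorithms for such data typically need a cap on the number of records per person, and enforcing the cap can itself leak information. Aden-Ali, Sealfon, Smith, Steinke and Ullman solved this problem for simple graphs using \emph{distributionally node-stable projections}. They left hypergraphs open.

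We construct such projections for hypergraphs of every rank $r$, and we determine their cost. Our projection fixes every input of maximum degree $D$. From any other input it keeps at least as many records as the largest subset of maximum degree $D$. For fixed $r$ and stability parameter $\eps$, its output has maximum degree
\[
\widetilde O\big(D\,\eps^{-\alpha_r}\big),\qquad\text{where}\qquad \alpha_r=3\big((5/3)^{r-1}-1\big).
\]
We prove that this exponent is optimal, for every $r$, among stable algorithms that keep a constant fraction of the optimum.

We also show that all dependence on the rank can be avoided by subsampling instead of projecting. A polynomial-time sampler makes any record-level private algorithm node-private on all hypergraphs. Its sampling rate is within a factor $\widetilde O(1/\eps)$ of the rate that is safe under a promised degree bound.
\end{abstract}

\setcounter{tocdepth}{2}
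\tableofcontents

\section{Introduction}

An email thread concerns all of its participants, and a photograph concerns everyone who appears in it. A dataset of such records is a hypergraph whose vertices are users and whose edges are records. The form of differential privacy (DP)~\cite{DMNS06} that protects a person in this setting is \emph{node}-DP~\cite{BBDS13,KNRS13,CZ13,FDY22}. It requires the output distribution to change little when we delete one user and every record that user has a share in.

The usual way to learn from such data is \emph{contribution bounding}. One selects a subset in which each user owns at most $D$ records, and then runs an algorithm that is private on such subsets. The selection step is hard to make private. Deleting one user frees capacity at other users, who accept new records, which displace further records, and so on. Ganesh et al.~\cite{GMMSW25} therefore treated the hypergraph as public, and asked whether full node-DP is attainable.

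Aden-Ali, Sealfon, Smith, Steinke and Ullman~\cite{ASSSU26}, henceforth ASSSU, gave a general solution for simple graphs. Their randomized selection has the property that one user has almost no effect on the \emph{distribution} of the records selected among the other users. Any algorithm for bounded-degree inputs can then run on the selected records, and the two privacy losses add. Their construction needs every record to have two owners and every pair of users to share at most one record. They pose the extension to hypergraphs as an open problem.

\mypar{This paper.} We resolve that problem for stable projections, with matching upper and lower bounds.
\begin{itemize}
\item We construct a distributionally node-stable projection for hypergraphs of any rank, with repeated edges allowed (Section~\ref{sec:upper}). It makes one pass over the records.
\item We prove that, for each fixed rank, its degree bound is optimal up to logarithmic factors (Section~\ref{sec:lower}). The optimal bound is a power of $1/\eps$ whose exponent grows like $(5/3)^r$.
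\item Since that cost is prohibitive at large rank, we give a second black-box method, based on subsampling, whose cost does not depend on the rank (Section~\ref{sec:sampler}).
\end{itemize}

\subsection{Background: stable projections}

A hypergraph has \emph{rank} at most $r$ if each record has at most $r$ owners. It has \emph{multiplicity} at most $\mu$ if at most $\mu$ records have the same set of owners, and it is \emph{simple} if $\mu=1$. It is \emph{$D$-bounded} if each user owns at most $D$ records. We write $\OPT_D(G)$ for the size of a largest $D$-bounded subset of $G$, and $G_{-v}$ for the set of records of $G$ that $v$ does not own.

A \emph{$(D,\Dh)$-projection} $\cP$ maps every input to a $\Dh$-bounded subset and fixes $D$-bounded inputs. It is \emph{$(\eps,\delta)$-distributionally node-stable} if $\cP(G_{-v})$ and $\cP(G)_{-v}$ are $(\eps,\delta)$-indistinguishable for all $G$ and $v$. The downstream algorithm calibrates its noise to $\Dh$, so the goal is to make $\Dh$ small. For simple $n$-vertex graphs and $\delta=n^{-\Theta(1)}$, ASSSU achieve $\Dh=(1+o(1))D+\operatorname{polylog}(n)/\eps^2$ and keep at least $\OPT_D(G)/2$ edges.

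\mypar{Other work on node privacy.} Earlier projections~\cite{BBDS13,KNRS13,DLL16,JSW24} apply to graphs, and the subgraphs they select are node-stable only on restricted inputs. For hypergraphs, sums can be released by solving linear programs~\cite{KNRS13,CZ13,FDY22}, and general real-valued functions by inefficient methods~\cite{FDY22,LRSS25}. These do not produce a dataset that can be passed to another algorithm. Bobocea and Smith~\cite{BS26} use a Lipschitz extension of ASSSU to train models on graphs, and also leave hypergraphs open.

\mypar{Jointly private allocation.} Distributional stability is a form of joint differential privacy~\cite{KPRU14} for a matching problem. In work on jointly private matching and packing~\cite{HHRRW14,HZ18}, private agents compete for public resources. Dinitz et al.~\cite{DLLZ25} study private matchings in general graphs with enlarged capacities. Our setting has an additional difficulty: a single user can consume the entire capacity of another user, however large that capacity is.

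\subsection{Our results}

Define
\begin{equation}\label{eq:alpha}
\alpha_1=0,\qquad \alpha_{t+1}=\tfrac53\alpha_t+2,\qquad\text{so that}\qquad \alpha_t=3\big((5/3)^{t-1}-1\big).
\end{equation}
Records carry distinct identifiers from a public range $[N]$. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\log(N/\delta)$. In bounds on $\Dh$, the constants and the powers may depend on $r$. We may assume $\mu\le D$, and the case $\mu=D$ covers unrestricted multiplicities (see Section~\ref{sec:prelim}).

\subsubsection{A stable projection for every rank (Section~\ref{sec:upper})}

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper-inf}
For every $r\ge2$, there is an $(\eps,\delta)$-distributionally node-stable $(D,\Dh)$-projection for hypergraphs of rank $r$ and multiplicity $\mu$, with
\[
\Dh=\widetilde O\big(D\,\eps^{-\alpha_{r-1}}+\mu\,\eps^{-\alpha_r}\big).
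\]
It keeps at least $\OPT_D(G)$ records of every input $G$. For fixed $r$ it runs in polynomial time.
\end{theorem}

Consequently, an algorithm that is node-private on $\Dh$-bounded hypergraphs can be made node-private on all hypergraphs of rank $r$. The privacy parameters increase by $(\eps,\delta)$, and the behavior on $D$-bounded inputs is unchanged (Lemma~\ref{lem:compose}). For constant $r$ and $\eps$, the ratio $\Dh/D$ is polylogarithmic.

\subsubsection{A matching lower bound (Section~\ref{sec:lower})}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower-inf}
Fix $r\ge2$, and let $\delta\le\eps^{2\alpha_r}$. Suppose an $(\eps,\delta)$-distributionally node-stable algorithm for hypergraphs of rank $r$ and multiplicity $\mu$ outputs a $\Dh$-bounded subset of expected size $\Omega(\OPT_D(G))$. Then, regardless of its running time,
\[
\Dh=\Omega\big(D\,\eps^{-\alpha_{r-1}}+\mu\,\eps^{-\alpha_r}\big).
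\]
The hard inputs have size $D\cdot\operatorname{poly}(1/\eps)$.
\end{theorem}

Table~\ref{tab:main} lists the first few cases. For simple graphs, the lower bound shows that the additive $1/\eps^2$ term of ASSSU is necessary. (There our upper bound loses a constant factor on $D$ compared to theirs.) The guarantee $\Dh\approx D$ is special to simple graphs. It fails once two users can share $D$ records, or once a record can have three owners.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||c|c}
\hline
Inputs & Upper bound of \cite{ASSSU26} & Optimal $\Dh$ (this paper)\\
\hline
Simple graphs & $(1+o(1))D+\widetilde O(\eps^{-2})$ & $\widetilde\Theta(D+\eps^{-2})$\\
Multigraphs & --- & $\widetilde\Theta(D\eps^{-2})$\\
Simple, rank 3 & --- & $\widetilde\Theta(D\eps^{-2}+\eps^{-16/3})$\\
Rank 3 & --- & $\widetilde\Theta(D\eps^{-16/3})$\\
Rank 4 & --- & $\widetilde\Theta(D\eps^{-98/9})$\\
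Rank $r$ & --- & $\widetilde\Theta(D\eps^{-\alpha_r})$\\
\hline
\end{tabular}
\caption{The output degree of stable projections that keep a constant fraction of $\OPT_D$.}
\label{tab:main}
\end{table}

\subsubsection{A rank-independent reduction by subsampling (Section~\ref{sec:sampler})}

Theorem~\ref{thm:lower-inf} concerns distributionally stable algorithms that keep many records. It does not rule out other forms of preprocessing. Our last result gives up both properties, and in exchange applies to all ranks at once. Call an algorithm \emph{record-DP} if it is private with respect to adding or removing one record.

\begin{theorem}[Informal version of Theorem~\ref{thm:sampler}]\label{thm:sampler-inf}
Let $p=\Theta\big(\eps^2/(D\log N\log(1/\delta))\big)$. There is a polynomial-time sampler $\cS$, defined on all hypergraphs, with the following properties.
\begin{enumerate}
\item On a $D$-bounded input, $\cS$ keeps each record independently with probability $p$.
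\item On every input $G$, it keeps $\Omega(p\cdot\OPT_D(G))$ records in expectation.
\item If $\cA$ is $(1,\delta)$-record-DP, then $\cA\circ\cS$ is $(\eps,2\delta)$-node-DP.
\end{enumerate}
\end{theorem}

Under a \emph{promise} of degree $D$, the corresponding safe sampling rate is $\Theta(\eps/D)$. Removing the promise thus costs a factor $O(\log N\log(1/\delta)/\eps)$. The sampler does not read the contents of records, so i.i.d.\ contents remain i.i.d.\ and the accuracy guarantee of any record-level private learner carries over at the reduced sample size. We do not know whether some black-box method can keep a \emph{constant} fraction of $\OPT_D$ at a cost polynomial in $r$, $1/\eps$ and $\log(N/\delta)$.

\subsection{Technical overview}

\subsubsection{Constructing the projection}

We start from the algorithm of ASSSU. It scans the edges greedily and lets each vertex stop accepting edges at a noisy threshold. In a simple graph, a user $v$ moves at most $\Dh$ other counters, each by one. Noise of scale $\Lambda\sqrt{\Dh}$ hides this, where $\Lambda=\widetilde O(1/\eps)$. In a hypergraph, $v$ can move a single counter by $\Dh$, which is its entire range.

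\mypar{Counters for sets of users.} We cap the number of records shared by each set $T$ of $t$ users at some value $D_t$, where $\Dh=D_1\gg D_2\gg\cdots$. Now $v$ moves the counter of $T$ by $\deg(T\cup\{v\})\le D_{t+1}$. Only \emph{heavy} sets, whose degree is comparable to $D_t$, can reveal this. So it suffices to ensure
\begin{equation}\label{eq:need}
\sum_{T\text{ heavy},\ |T|=t}\deg(T\cup\{v\})^2\ \lesssim\ D_t^2/\Lambda^2 .
\end{equation}
Bounding the left side by $O(\Dh D_{t+1})$ leads to the exponent $2^r-2$, which is not optimal for $r\geq3$.

\mypar{Ledgers.} To do better, each user gets a \emph{ledger} that enforces \eqref{eq:need} directly, and stops accepting records when the ledger fills. The ledger cannot simply be the left side of \eqref{eq:need}, because sets can become heavy after $v$ has stopped. Instead it is a linear program that maximizes this sum over all families of sets that could ever be heavy together.

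Ledgers are noisy counters too, and they leak information about other users. One might expect to need ledgers for the ledgers. We show that none are needed when $D_t=\Dh\Lambda^{-\alpha_t}$. One user then moves the normalized ledgers by $O(\Lambda^{\alpha_t/3})$ in $\ell_1$ and by $O(\Lambda^{-2-\alpha_t/3})$ in $\ell_\infty$, hence by $O(1/\Lambda)$ in $\ell_2$.

Dropping users whose own budget is spent is the idea behind individual privacy accounting~\cite{KMS21,FZ21}, and our linear program has the form used in~\cite{KNRS13}. ASSSU prove stability with a concurrent composition theorem~\cite{HSV26}. We use memoryless counters, for which a short martingale argument suffices. As in~\cite{GLMRT10,CL23}, it charges only the tests that succeed.

\subsubsection{Proving the lower bound}

Fingerprinting arguments~\cite{Tar03,BUV14,DSSUV15} show that if $b$ users jointly control $a\gg\eps^2b^2$ switches, then a private algorithm cannot tell whether a typical switch is on or off. We build a random hypergraph with $2(r-1)$ families of switches. Turning off one switch from each family transforms a typical edge at a vertex of high degree into an essentially isolated edge. Isolated edges must be kept, so the edges at the high-degree vertex must be kept as well.

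An edge consists of a \emph{center} $x_1$ and one \emph{leaf} $x_i$ from each level $i=2,\dots,r$. A center is adjacent to $p_i$ leaves of level $i$, and each such leaf is adjacent to $q_i$ centers. Put $s\approx1/\eps$. Hiding how many centers use a leaf requires $q_i\le s\sqrt{p_i}$. Hiding how many leaves extend a prefix $(x_1,\dots,x_{i-1})$ requires $p_i\le s\sqrt{q_i\,p_2\cdots p_{i-1}}$. With equality throughout, the degree of a center is $p_2\cdots p_r=s^{\alpha_r}$.

\subsubsection{Constructing the sampler}

We sample records in proportion to an entropy-regularized fractional matching. Regularization is a standard route to stability~\cite{RS16,KY23}. Here it gives stability in Hellinger distance with no dependence on the rank. We then split the change caused by one user in two. Weights that change by a small ratio are hidden by the randomness of the sample. Weights that change by a large ratio have small total change, which is hidden by the privacy of the downstream algorithm.

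\subsection{AI disclosure}

The results and text of this paper were produced by an AI system.

\section{Preliminaries}\label{sec:prelim}

The set of users $[n]$ and the set of identifiers $[N]$ are public. None of our upper bounds depends on $n$. A \emph{record} has an identifier, a nonempty set of owners and an arbitrary attribute. A \emph{hypergraph} is a set of records with distinct identifiers. For simple graphs one can take $N=\binom n2$. We write $v\in e$ and $T\subseteq e$ to refer to the owners of a record $e$. Let $\deg_G(T)=|\{e\in G:T\subseteq e\}|$ and $\deg_G(v)=\deg_G(\{v\})$. Let $\cH_{r,\mu}$ be the set of hypergraphs of rank at most $r$ and multiplicity at most $\mu$.

We write $X\approx_{\eps,\delta}X'$ if $\Pr[X\in Y]\le e^\eps\Pr[X'\in Y]+\delta$ for all events $Y$, and likewise with $X$ and $X'$ exchanged. An algorithm $\cA$ is \emph{$(\eps,\delta)$-node-DP} if $\cA(G)\approx_{\eps,\delta}\cA(G_{-v})$ for all $G$ in its domain and all $v$. It is \emph{$(\eps,\delta)$-record-DP} if $\cA(G)\approx_{\eps,\delta}\cA(G\setminus\{e\})$ for all $G$ and $e$.

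\begin{definition}[\cite{ASSSU26}, stated for hypergraphs]
Let $\cP$ be a randomized algorithm that outputs a subset of its input. It is a \emph{$(D,\Dh)$-projection} if, with probability 1, its output is $\Dh$-bounded and equals the input whenever the input is $D$-bounded. It is \emph{$(\eps,\delta)$-distributionally node-stable}, or \emph{$(\eps,\delta)$-stable} for short, if $\cP(G_{-v})\approx_{\eps,\delta}\cP(G)_{-v}$ for all $G$ and $v$.
\end{definition}

To handle unrestricted multiplicities, first keep only the $D$ records with smallest identifiers for each owner set. This step commutes with deleting a user, fixes $D$-bounded inputs and preserves $\OPT_D$. So we assume $1\le\mu\le D$ from now on.

Both of our algorithms use the following estimate for a biased coin.

\begin{lemma}\label{lem:coin}
Let $q,q'\in(0,1)$, let $u=\ln\frac{q'}{1-q'}-\ln\frac q{1-q}$, and let $\lambda\ge1$. Draw $o\sim\mathrm{Bernoulli}(q)$. Let $R$ be the probability of the outcome $o$ under $q$ divided by its probability under $q'$.
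\begin{enumerate}
\item If $|\lambda u|\le1$, then $\E[R^\lambda]\le\exp(2q\lambda^2u^2)$.
\item If $|\lambda u|\le1/4$, then $\E[R^\lambda\exp(-3\lambda^2u^2o)]\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $R=(1+q(e^u-1))e^{-uo}$. Put $a=\lambda u$ and $y=a+a^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\lambda(e^u-1)\le y$. Hence for $\sigma\ge0$,
\[
\E[R^\lambda e^{-\sigma o}]=\big(1+q(e^u-1)\big)^\lambda\big(1+q(e^{-a-\sigma}-1)\big)\le\exp\big(q(y+e^{-a-\sigma}-1)\big).
\]
Taking $\sigma=0$ gives item 1. If $|a|\le1/4$, then $|y|\le1/2$ and $y+y^2\le a+3a^2$. Thus $e^{-a-3a^2}\le e^{-y-y^2}\le1-y$, which gives item 2.
\end{proof}

\section{A Distributionally Node-Stable Projection for Hypergraphs}\label{sec:upper}

Fix $r\ge2$ and $\eps,\delta\in(0,1)$. Set
\[
\ell=\ln\frac2\delta,\qquad \kappa=4\ln\frac{17\cdot4^rN^2}{\delta},\qquad \Lambda=\frac{2^{r+2}\kappa\sqrt\ell}{\eps},\qquad
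\Dh=\max\big\{4rD\Lambda^{\alpha_{r-1}},\ \mu\Lambda^{\alpha_r}\big\}.
\]
Let $D_t=\Dh\Lambda^{-\alpha_t}$ for $1\le t\le r$, and let $D_{r+1}=0$. The differences $\alpha_{t+1}-\alpha_t$ are increasing and at least 2. So for $1\le t\le r-1$,
\begin{equation}\label{eq:caps}
D_t\ge4rD,\qquad D_r\ge\mu,\qquad D_{t+1}\le D_t/\Lambda^2,\qquad D_tD_{t+2}\le D_{t+1}^2 .
\end{equation}

\mypar{Counters.} A counter $c$ has a \emph{scope}, which is a set of users, and a \emph{load} $x_c(H)\ge0$, which depends on the set $H$ of accepted records. For each \emph{order} $t\in\{1,\dots,r-1\}$ there are two kinds.
\begin{itemize}
\item Each set $T$ of $t$ users has a \emph{degree counter}, with scope $T$ and load $\deg_H(T)/D_t$.
\item Each user $z$ has a \emph{ledger}, with scope $\{z\}$ and load $\Phi_{t,z}(H)/Q_t$. Here $Q_t=2^rD_t^2/\Lambda^2$ and
\begin{equation}\label{eq:ledger}
\Phi_{t,z}(H)=\max\Big\{\sum_Ty_T\deg_H(T\cup\{z\})^2\ :\ 0\le y_T\le1,\ \ \sum_{T\ni w}y_T\le B_t\text{ for all users }w\Big\},
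\end{equation}
where $T$ ranges over the $t$-subsets of $[n]\setminus\{z\}$ and $B_t=\lfloor2^{r+1}\Dh/D_t\rfloor$.
\end{itemize}
Every load is nondecreasing in $H$ and depends only on the records that contain the scope. A counter with load $x$ closes with probability
\[
h(x)=\begin{cases}0&\text{if }x\le1/4,\\ \big(1+e^{-\kappa(x-1/2)}\big)^{-1}&\text{if }1/4<x<3/4,\\ 1&\text{if }x\ge3/4.\end{cases}
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: the projection $\cP$.} \quad Input: $G\in\cH_{r,\mu}$.

\smallskip
Start with $H=\emptyset$ and all counters open. For $i=1,\dots,N$:
\begin{enumerate}
\item If $G$ has a record $e$ with identifier $i$, and every counter whose scope is contained in $e$ is open, add $e$ to $H$.
\item \emph{Test} each open counter $c$: close it permanently with probability $h(x_c(H))$, independently.
\end{enumerate}
Return $H$.
\end{minipage}}
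\end{center}

\begin{theorem}\label{thm:upper}
Algorithm 1 has the following properties on $\cH_{r,\mu}$.
\begin{enumerate}
\item (Projection) It is a $(D,\Dh)$-projection. With probability 1, every rejected record has an owner of degree at least $rD$ in the output $H$, and $|H|\ge\OPT_D(G)$.
\item (Efficiency) It can be implemented in time $|G|\cdot\operatorname{poly}(2^r\min\{\Dh,|G|\},\log N)$.
\item (Stability) It is $(\eps,\delta)$-stable.
\end{enumerate}
\end{theorem}

In item 2, evaluating $h$ and drawing a geometric random variable count as unit-cost operations.

\subsection{Items 1 and 2: analyzing correctness and running time}

Call $H\in\cH_{r,\mu}$ \emph{admissible} if every load is at most 1. Since $\mu\le D_r$, an admissible $H$ has $\deg_H(T)\le D_{|T|}$ whenever $1\le|T|\le r+1$.

Suppose that $H\subseteq H'$ and that all $(t+1)$-sets have degree at most $D_{t+1}$ in $H'$. A new record owned by $z$ affects at most $2^{r-1}$ of the squares in \eqref{eq:ledger}, and raises each by at most $2D_{t+1}$. Therefore
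\begin{equation}\label{eq:ledger-step}
\frac{\Phi_{t,z}(H')-\Phi_{t,z}(H)}{Q_t}\ \le\ \frac{\Lambda^2D_{t+1}}{D_t^2}\,\big(\deg_{H'}(z)-\deg_H(z)\big).
\end{equation}
By \eqref{eq:caps}, the coefficient on the right is at most $1/D_t\le1/(4rD)$.

\begin{lemma}\label{lem:invariant}
At all times $H$ is admissible, and every counter with scope $T$ has load at most $\deg_H(T)/(4rD)$.
\end{lemma}
\begin{proof}
We use induction on the steps. At the start of a step, each open counter has load below $3/4$. Accepting $e$ changes only the loads of counters with scope inside $e$, and these are all open. The load of each such degree counter rises by $1/D_t\le1/(4rD)$, so it stays at most 1. Then \eqref{eq:ledger-step} applies and gives the same bounds for ledgers.
\end{proof}

In particular, the output is $\Dh$-bounded. A closed counter has load above $1/4$, so its scope has degree above $rD$. Thus every rejected record meets the set $S=\{z:\deg_H(z)\ge rD\}$, and nothing is rejected from a $D$-bounded input.

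Now let $F\subseteq G$ be $D$-bounded. The records of $F$ that avoid $S$ all lie in $H$. At most $D|S|$ records of $F$ meet $S$, while at least $rD|S|/r$ records of $H$ do. Hence $|H|\ge|F|$, which proves item 1.

For item 2 we fast-forward the counters, as ASSSU do. We store only counters with positive load. While a load is constant, the closing time is geometric, so we can simulate the skipped tests when the counter is next inspected. At most $2^r+r(r-1)\le4^r$ counters have their scope inside a given record. Updating a ledger means solving \eqref{eq:ledger}, where at most $2^r\min\{\Dh,|G|\}$ variables have a nonzero coefficient.

\subsection{The effect of one user on the counters}

Fix a user $v$. Call a counter \emph{outer} if its scope does not contain $v$.

\begin{lemma}\label{lem:shift}
Let $K$ be admissible. There are numbers $\Delta_c\le3/\Lambda^2$, one for each outer counter $c$, such that
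\[
0\le x_c(H)-x_c(H_{-v})\le\Delta_c\quad\text{for all }H\subseteq K,
\qquad\text{and}\qquad
\sum_{c\text{ outer}:\ x_c(K)>1/4}\Delta_c^2\ \le\ \frac{4^r}{\Lambda^2}.
\]
\end{lemma}
\begin{proof}
Fix an order $t$.

\emph{Degree counters.} For the counter of $T\not\ni v$, set $\Delta_c=\deg_K(T\cup\{v\})/D_t$. This is at most $D_{t+1}/D_t\le\Lambda^{-2}$. Let $\mathcal T$ be the family of $t$-sets $T\not\ni v$ with $\deg_K(T)>D_t/4$. The degrees of the $t$-sets containing a given user sum to at most $2^{r-1}\Dh$. So each user lies in at most $B_t$ members of $\mathcal T$. The indicator vector of $\mathcal T$ is therefore feasible for the ledger of $v$, and
\[
\sum_{T\in\mathcal T}\frac{\deg_K(T\cup\{v\})^2}{D_t^2}\le\frac{\Phi_{t,v}(K)}{D_t^2}\le\frac{Q_t}{D_t^2}=\frac{2^r}{\Lambda^2}.
\]

\emph{Ledgers.} For $z\ne v$, let $\Delta_z$ be the maximum of $(\Phi_{t,z}(H)-\Phi_{t,z}(H_{-v}))/Q_t$ over $H\subseteq K$. We have $\sum_{z\ne v}\deg_K(\{z,v\})\le(r-1)\Dh$. So \eqref{eq:ledger-step} and \eqref{eq:alpha} give
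\begin{equation}\label{eq:l1}
\sum_{z\ne v}\Delta_z\le(r-1)\frac{\Lambda^2\Dh D_{t+1}}{D_t^2}=(r-1)\Lambda^{2+2\alpha_t-\alpha_{t+1}}=(r-1)\Lambda^{\alpha_t/3}.
\end{equation}
Next we bound a single $\Delta_z$. Let $y$ be optimal for $\Phi_{t,z}(H)$. Let $d_T$ and $d_T^-$ be the degrees of $T\cup\{z\}$ in $H$ and $H_{-v}$. The constraints in \eqref{eq:ledger} do not depend on $H$, so
\[
\Phi_{t,z}(H)-\Phi_{t,z}(H_{-v})\le\sum_Ty_T\big(d_T^2-(d_T^-)^2\big).
\]
The sets $T\ni v$ contribute at most $B_tD_{t+1}^2\le2^{r+1}\Dh D_{t+1}^2/D_t$. For $T\not\ni v$ we have $d_T-d_T^-=\deg_H(T\cup\{z,v\})\le D_{t+2}$. By \eqref{eq:caps}, these sets contribute at most
\[
2D_{t+2}\sum_Td_T\le2^r\Dh D_{t+2}\le2^r\Dh D_{t+1}^2/D_t .
\]
Adding the two contributions and dividing by $Q_t$,
\begin{equation}\label{eq:linf}
\Delta_z\le\frac{3\Lambda^2\Dh D_{t+1}^2}{D_t^3}=3\Lambda^{2+3\alpha_t-2\alpha_{t+1}}=3\Lambda^{-2-\alpha_t/3}.
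\end{equation}
Multiplying \eqref{eq:l1} and \eqref{eq:linf} gives $\sum_z\Delta_z^2\le3(r-1)/\Lambda^2$.

Finally, we sum over the $r-1$ orders and use $(r-1)(2^r+3(r-1))\le4^r$.
\end{proof}

\subsection{Item 3: analyzing stability}

Fix $G$ and $v$. We compare the runs on $G$ and on $G_{-v}$. Implement each test by comparing $h(x_c(H))$ with a uniform random number. Following ASSSU, we condition on all the random numbers of the counters whose scope contains $v$. It suffices to prove indistinguishability for each value of these numbers.

\mypar{A common transcript.} The \emph{transcript} of a run lists the outcomes of the tests of outer counters, in a fixed order within each step. Given our conditioning, the transcript determines the run. Whether a record not owned by $v$ is accepted depends only on outer counters. So if a prefix of the transcript leads to the accepted set $H$ on input $G$, then it leads to $H_{-v}$ on input $G_{-v}$. In particular, $\cP(G_{-v})$ and $\cP(G)_{-v}$ are the same function of the transcript. Let $P$ and $P'$ be the laws of the transcript on $G_{-v}$ and on $G$. We show that $P\approx_{\eps,\delta}P'$.

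Consider a prefix with positive probability under $P'$. Suppose that the next test concerns the counter $c$. It closes $c$ with probability $h(x)$ under $P$ and $h(x')$ under $P'$, where $x=x_c(H_{-v})$ and $x'=x_c(H)$. Put $\lambda=2\ell/\eps\ge1$. Lemmas~\ref{lem:invariant} and~\ref{lem:shift} give
\begin{equation}\label{eq:small}
0\le\lambda\kappa(x'-x)\le\frac{3\lambda\kappa}{\Lambda^2}=\frac{6\eps}{4^{r+2}\kappa}\le\frac14 .
\end{equation}

\mypar{Handling the cutoffs of $h$.} Call the test \emph{interior} if $1/4<x\le x'<3/4$. Define a third law $\widetilde P$, which uses $h(x)$ at interior tests and $h(x')$ at all others. At an interior test both probabilities lie in $(0,1)$. Hence $\widetilde P$ and $P'$ have the same support.

At any other test, $x\le1/4$ or $x'\ge3/4$, and $x'-x\le1/\kappa$ by \eqref{eq:small}. In the first case, $h(x)=0$ and $h(x')\le e^{1-\kappa/4}$. In the second, $h(x')=1$ and $h(x)\ge1-e^{1-\kappa/4}$. A test with $x\ne x'$ concerns a counter whose scope lies inside a record of $G$, so there are at most $4^rN^2$ such tests. Coupling $P$ and $\widetilde P$ until they first disagree gives
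\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P,\widetilde P)\le4^rN^2e^{1-\kappa/4}=e\delta/17\le\delta/6.
\end{equation}

\mypar{Charging each counter once.} Draw a transcript from either one of $\widetilde P$ and $P'$. Let $R$ be its probability under that law divided by its probability under the other. Then $R$ is a product over interior tests. At each of them the log-odds of closing differ by $u=\pm\kappa(x'-x)$. By \eqref{eq:small}, we can apply Lemma~\ref{lem:coin}(2) to each test, conditionally on the earlier ones. This yields
\[
\E\big[R^\lambda e^{-3\lambda^2U}\big]\le1,
\]
where $U$ is the sum of $u^2$ over the interior tests \emph{that close their counter}.

Let $K$ be the final accepted set on input $G$ under this transcript. The transcript lies in the support of $P'$, so $K$ is admissible. Each counter closes at most once, and one that closes at an interior test has $x_c(K)>1/4$. Lemma~\ref{lem:shift} therefore gives, with probability 1,
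\[
U\le\frac{\kappa^24^r}{\Lambda^2}=\frac{\eps^2}{16\ell}.
\]
Thus $\E[R^\lambda]\le e^{3\ell/4}$. By Markov's inequality, $\Pr[R>e^\eps]\le e^{3\ell/4-2\ell}\le\delta/2$. This holds in both directions, so $\widetilde P\approx_{\eps,\delta/2}P'$. Combining this with \eqref{eq:tv} and $e^\eps/6\le1/2$ gives $P\approx_{\eps,\delta}P'$. This completes the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Using the projection as preprocessing}

ASSSU prove the next lemma for graphs. We include a short proof for completeness.

\begin{lemma}\label{lem:compose}
Let $\cP$ be an $(\eps,\delta)$-stable $(D,\Dh)$-projection, and let $\cA$ be $(\eps_a,\delta_a)$-node-DP on $\Dh$-bounded inputs. Then $\cA\circ\cP$ is $(\eps+\eps_a,\delta+\delta_a)$-node-DP, and it agrees with $\cA$ on $D$-bounded inputs.
\end{lemma}
\begin{proof}
The second claim is immediate. For the first, fix an event $Y$ and let $\psi(H)=\Pr[\cA(H)\in Y]$. Let $H=\cP(G)$ and $H^\circ=\cP(G_{-v})$. Stability compares the expectations of any $[0,1]$-valued function of $H_{-v}$ and of $H^\circ$. Hence
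\begin{align*}
\E\psi(H)&\le\E\min\{1,e^{\eps_a}\psi(H_{-v})\}+\delta_a\le e^{\eps+\eps_a}\E\psi(H^\circ)+\delta+\delta_a,\\
\E\psi(H^\circ)&\le e^\eps\,\E\max\{0,\psi(H_{-v})-\delta_a\}+\delta+\delta_a\le e^{\eps+\eps_a}\E\psi(H)+\delta+\delta_a.\qedhere
\end{align*}
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Call a record of $G$ \emph{light} if each of its owners has degree at most $D$ in $G$. An algorithm is \emph{$\beta$-retaining} if, on every input, the expected size of its output is at least $\beta$ times the number of light records. The light records form a $D$-bounded set. So any algorithm that keeps $\beta\cdot\OPT_D(G)$ records in expectation is $\beta$-retaining.

\begin{theorem}\label{thm:lower}
For every $r\ge2$ and $\beta\in(0,1]$, there are $c,C>0$ for which the following holds. Let $\eps\in(0,1)$, $\delta\le\eps^{2\alpha_r}$, $1\le\mu\le D$ and $n,N\ge CD\eps^{-2\alpha_r}$. If an $(\eps,\delta)$-stable, $\beta$-retaining algorithm on $\cH_{r,\mu}$ always outputs a $\Dh$-bounded subset of its input, then
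\[
\Dh\ge c\,\big(D\,\eps^{-\alpha_{r-1}}+\mu\,\eps^{-\alpha_r}\big).
\]
\end{theorem}

Before the proof, we record a simpler bound. It shows that a power of $\log(1/\delta)$ is also unavoidable, even for constant $\eps$.

\begin{prop}
Let $k=\lfloor\eps^{-1}\ln(1+\eps/(2\delta))\rfloor$, $n\ge k+r$ and $N\ge\mu\binom{k+r}r$. Every $(\eps,\delta)$-stable $(D,\Dh)$-projection on $\cH_{r,\mu}$ has $\Dh\ge\frac\mu2\binom{k+r-1}{r-1}$.
\end{prop}
\begin{proof}
Put $\mu$ records on each $r$-subset of $k+r$ users, and fix one record. Deleting the $k$ users who do not own it leaves a $D$-bounded input, where it is never rejected. Restoring these users one at a time shows that its rejection probability is at most $\delta(e^{k\eps}-1)/(e^\eps-1)\le1/2$. Now sum over the records of one user.
\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}. We first prove $\Dh=\Omega(\mu\eps^{-\alpha_r})$ and derive the other term at the end.

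\subsection{Symmetrizing the algorithm}

A \emph{pattern} $F$ is a family of $r$-element sets, called \emph{edges}, on an abstract vertex set. To run the algorithm on $F$, map the vertices into $[n]$ by a uniformly random injection. Then replace each edge by $\mu$ records with uniformly random distinct identifiers. Let $Y_e(F)\in[0,1]$ be the fraction of the records of $e$ that are kept, and let $\rho(F,e)=\E Y_e(F)$. An edge is \emph{isolated} if it meets no other edge. We use only the following properties.
\begin{itemize}
\item[(P1)] $\rho(F,e)$ depends only on the isomorphism type of $(F,e)$, ignoring vertices in no edge.
\item[(P2)] $\sum_{e\ni v}\rho(F,e)\le\Dh/\mu$ for every vertex $v$.
\item[(P3)] $(Y_e(F))_{e\not\ni v}\approx_{\eps,\delta}(Y_e(F_{-v}))_{e\not\ni v}$. In particular, $|\rho(F,e)-\rho(F_{-v},e)|\le3\eps$ if $v\notin e$.
\item[(P4)] If $F$ has $Z\geq1$ isolated edges and at most $\beta Z/2$ other edges, then $\rho(F,e)\ge\beta/2$ for every isolated edge $e$.
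\end{itemize}
The first two are immediate. For (P3), label $F_{-v}$ by restricting the labels of $F$, and note that $e^\eps-1+\delta\le3\eps$. For (P4), the records of isolated edges are light. All isolated edges have the same value $\rho$ by (P1), so $Z\rho+\beta Z/2\ge\beta Z$.

\subsection{A fingerprinting lemma}

A \emph{switch} over a finite set $W$ consists of a random state $\theta\in[0,1]$ and bits $(X_v)_{v\in W}$ that are i.i.d.\ $\mathrm{Bernoulli}(\theta)$ given $\theta$. With probability $1/3$ each, the switch is \emph{off} ($\theta=0$), is \emph{on} ($\theta=1$), or has $\theta$ drawn from the density $1/(\pi\sqrt{\theta(1-\theta)})$. This density is due to Tardos~\cite{Tar03}. The proof below adapts the usual correlation argument~\cite{BUV14,DSSUV15}.

\begin{lemma}\label{lem:fp}
Let $(\theta_j,X_j)_{j\in[a]}$ be independent switches over a set $W$ of $b$ vertices, and suppose $\delta\le\eps^2/a$. Let $F$ be a pattern determined by the bits $X_{j,v}$. Let $J\subseteq[a]$ and edges $(e_j)_{j\in J}$ be fixed. Assume that
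\begin{enumerate}
\item for each $v\in W$, the pattern $F_{-v}$ does not depend on the bits $(X_{j,v})_{j\in[a]}$;
\item for each $j\in J$, the edge $e_j$ always lies in $F$, and $F$ does not depend on $X_{j,v}$ for $v\in e_j\cap W$.
\end{enumerate}
Then
\[
\frac1a\sum_{j\in J}\Big(\E[\rho(F,e_j)\mid\theta_j=0]-\E[\rho(F,e_j)\mid\theta_j=1]\Big)\le\frac{60\,\eps b}{\sqrt a}.
\]
\end{lemma}
\begin{proof}
Let $\phi_j(t)=\E[Y_{e_j}(F)\mid\theta_j=t]$, a polynomial in $t$. Let $S_{j,v}=(\theta_j-X_{j,v})/\sqrt{\theta_j(1-\theta_j)}$ if $0<\theta_j<1$, and $S_{j,v}=0$ otherwise. Differentiating the product measure gives, for $0<t<1$,
\[
\sum_{v\in W\setminus e_j}\E[Y_{e_j}(F)S_{j,v}\mid\theta_j=t]=-\sqrt{t(1-t)}\,\phi_j'(t).
\]
Averaging over $\theta_j$ and summing over $j$, we get
\begin{equation}\label{eq:fp}
\sum_{j\in J}\big(\phi_j(0)-\phi_j(1)\big)=3\pi\sum_{v\in W}\E Z_v,\qquad\text{where}\quad Z_v=\sum_{j\in J:\ v\notin e_j}Y_{e_j}(F)\,S_{j,v}.
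\end{equation}

Fix $v$, and define $Z'_v$ like $Z_v$ but from an independent run on $F_{-v}$. Condition on all states, on the bits of the other vertices and on that run. By assumption 1, the variables $(S_{j,v})_j$ remain independent, with mean 0 and variance at most 1. So $\E Z'_v=0$ and $\E (Z_v')^2\le a$. Also, $\E Z_v^2\le a^2$ by Cauchy--Schwarz. Applying (P3) for each value of the switches gives $Z_v\approx_{\eps,\delta}Z'_v$.

Clip both variables to $[-M,M]$. This changes each mean by at most $a^2/M$. Integrating the upper and lower tail probabilities shows that the clipped $Z_v$ has mean at most that of the clipped $Z_v'$ plus $(e^\eps-1)\E|Z'_v|+2M\delta$. With $M=a^{3/2}/\eps$,
\[
\E Z_v\le2\eps\sqrt a+2M\delta+2a^2/M\le6\eps\sqrt a.
\]
Substituting into \eqref{eq:fp} proves the lemma, since $18\pi<60$.
\end{proof}

\subsection{The hard distribution}

Let $C_r=15r9^r$. Let $s$ be the largest integer of the form $k^{3^r}$, $k\ge1$, with $C_r\eps s\le\beta/4$. If there is none, then $\eps$ is bounded below by a constant, and the bound $\Dh\ge\beta\mu$ given by a single edge suffices. Otherwise $s=\Theta(1/\eps)$, with constants depending on $r$ and $\beta$, and $s\le1/\eps$. For $2\le i\le r$, set
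\[
p_i=s^{2+2\alpha_{i-1}/3},\qquad q_i=s^{2+\alpha_{i-1}/3}.
\]
These are integer powers of $k$, so each $q_i$ divides $q_r$. By \eqref{eq:alpha},
\begin{equation}\label{eq:pq}
p_2\cdots p_i=s^{\alpha_i},\qquad q_i=s\sqrt{p_i},\qquad p_i=s\sqrt{q_i\,p_2\cdots p_{i-1}} .
\end{equation}
We will apply Lemma~\ref{lem:fp} only with $b=s\sqrt a\le s^{\alpha_r}$. Then $\eps^2/a\ge\eps^{2\alpha_r}\ge\delta$, and the bound in the lemma equals $60\eps s$.

\mypar{Vertices and faces.} There are $q_r$ \emph{centers}. For each level $i=2,\dots,r$, partition the centers into \emph{level-$i$ blocks} of size $q_i$. Give each such block $B$ its own set $W_B$ of $p_i$ new vertices, called \emph{level-$i$ leaves}. Let $V_i$ be the set of all level-$i$ leaves. Its size $q_rs^{\alpha_{i-1}/3}$ is nondecreasing in $i$.

An \emph{$i$-face} is a tuple $(x_1,\dots,x_i)$ in which $x_1$ is a center and each $x_j$, $j\ge2$, is a leaf of the level-$j$ block of $x_1$. We identify an $r$-face with its set of vertices. Each center lies in $s^{\alpha_r}$ of the $r$-faces. All leaves of a given level lie in equally many.

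\mypar{Random choices.} Make the following choices independently, for every level $i$ and every level-$i$ block $B$.
\begin{itemize}
\item Each $(i-1)$-face $T$ with center in $B$ gets a switch over $W_B$, with bits $X_{T,y}$. It also gets a uniformly random \emph{heir} in $W_B$.
\item Each leaf $y\in W_B$ gets a switch over $B$, with bits $X_{y,v}$. It also gets a uniformly random $r$-face $x^y$ containing $y$.
\end{itemize}
We call a face or leaf on or off when its switch is. A \emph{fresh} vertex is a new vertex used in just one edge. The pattern $F$ has three kinds of edges.
\begin{itemize}
\item \emph{Main edges.} An $r$-face $x$ is an edge if two conditions hold for every $i\ge2$. First, $X_{x_i,x_1}=1$. Second, for $T=(x_1,\dots,x_{i-1})$, either $X_{T,x_i}=1$ or $x_i$ is the heir of $T$.
\item \emph{Probes.} Each leaf $y\in V_i$ has an edge $g_y$, made of $x^y_i,\dots,x^y_r$ and $i-1$ fresh vertices. Note that $x_i^y=y$ and that probes contain no centers.
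\item \emph{Padding.} There are $\lceil2M_0/\beta\rceil$ edges of fresh vertices, where $M_0$ is the number of $r$-faces plus the number of leaves.
\end{itemize}
The pattern has $O(s^{2\alpha_r})$ vertices and edges. So for large enough $C$ we can run the algorithm on $F$, and on $F$ with one edge added.

\subsection{From a typical edge to an isolated edge}

Let $x$ be a uniformly random $r$-face, independent of the choices above. For $1\le i\le r$, let $\cE_i$ be the event that
\begin{itemize}
\item[(a)] the leaves $x_2,\dots,x_r$ are on;
\item[(b)] the prefixes of $x$ of lengths $1,\dots,i-1$ are on, and those of lengths $i,\dots,r-1$ are off;
\item[(c)] $x_j$ is the heir of $(x_1,\dots,x_{j-1})$ for every $j\ge2$.
\end{itemize}
On this event $x$ is a main edge. For $2\le i\le r+1$, let $g^{(i)}$ be a new edge made of $x_i,\dots,x_r$ and $i-1$ fresh vertices. Define
\[
A_i=\E[\rho(F,x)\mid\cE_i],\qquad R_i=\E\big[\rho(F\cup\{g^{(i)}\},g^{(i)})\ \big|\ x_i,\dots,x_r\text{ are on}\big].
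\]
We show that the sequence $A_r,\dots,A_1,R_2,\dots,R_{r+1}$ starts at $O(\Dh/(\mu s^{\alpha_r}))$, ends at $\Omega(1)$, and increases only slightly at each step.

The heir of a face that is on has no effect on $F$. So \emph{$A_i$ is unchanged if we drop condition (c) for any indices $j\le i$}.

\begin{claim}\label{clm:ends}
$A_r\le9^{r-1}\Dh/(\mu s^{\alpha_r})$ and $R_{r+1}\ge\beta/2$.
\end{claim}
\begin{proof}
In $A_r$ we may drop (c) entirely. The remaining event has probability $9^{-(r-1)}$. Set $\rho(F,x)=0$ when $x\notin F$. Applying (P2) at the center of $x$ gives $\E\rho(F,x)\le\Dh/(\mu s^{\alpha_r})$, which proves the first bound. The edge $g^{(r+1)}$ is isolated, so the second bound is (P4).
\end{proof}

\begin{claim}[Turning off a prefix]\label{clm:prefix}
For $2\le i\le r$, we have $A_{i-1}\le A_i+9^{r-1}\cdot60\eps s$.
\end{claim}
\begin{proof}
Drop (c) for $j<i$ in both quantities. Then $x$ is obtained by drawing a uniform $(i-1)$-face $T$ and extending it, through successive heirs, to an $r$-face $e_T$. Call $T$ \emph{eligible} if the leaves of $e_T$ are on, the prefixes of $e_T$ shorter than $T$ are on, and the proper prefixes longer than $T$ are off. Eligibility has probability $3^{-(2r-3)}$ and does not depend on the switch of any $(i-1)$-face. We have
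\[
A_{i-1}=\E[\rho(F,e_T)\mid T\text{ is eligible and off}],\qquad A_i=\E[\rho(F,e_T)\mid T\text{ is eligible and on}].
\]

Fix a level-$i$ block $B$. It contains the centers of $a=q_ip_2\cdots p_{i-1}$ of the $(i-1)$-faces. Fix every random choice except the switches of these faces. These are switches over $W_B$, which has size $p_i=s\sqrt a$ by \eqref{eq:pq}. Let $J$ be the set of eligible faces among them.

The bit $X_{T,y}$ affects only edges containing $y$, so assumption 1 of Lemma~\ref{lem:fp} holds. For $T\in J$, the edge $e_T$ is always present. Its only vertex in $W_B$ is the heir $y$ of $T$, and $X_{T,y}$ has no effect on $F$. So assumption 2 holds too. Apply the lemma, average over $B$ and the fixed choices, and divide by the probability of eligibility.
\end{proof}

\begin{claim}[Replacing the center]\label{clm:center}
$R_2\le A_1+3\eps$.
\end{claim}
\begin{proof}
On $\cE_1$, all proper prefixes of $x$ are off. So any main edge containing $x_1$ must follow heirs at every level, and $x$ is the only edge containing $x_1$. Thus $(F,x)$ is isomorphic to $(F_{-x_1}\cup\{g^{(2)}\},g^{(2)})$. Conditions (b) and (c) concern only faces with center $x_1$, which do not affect $F_{-x_1}$. Therefore
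\[
A_1=\E\big[\rho(F_{-x_1}\cup\{g^{(2)}\},g^{(2)})\mid x_2,\dots,x_r\text{ are on}\big].
\]
The claim follows from (P3) applied to $x_1$.
\end{proof}

\begin{claim}[Turning off a leaf]\label{clm:leaf}
For $2\le i\le r$, we have $R_{i+1}\le R_i+9^{r-1}\cdot60\eps s+3r\eps$.
\end{claim}
\begin{proof}
Let $y$ be uniform in $V_i$, so that $x^y$ is a uniform $r$-face. Call $y$ \emph{eligible} if $x^y_{i+1},\dots,x^y_r$ are on. This has probability $3^{-(r-i)}$. Let
\[
U_0=\E[\rho(F,g_y)\mid y\text{ is eligible and off}],\qquad U_1=\E[\rho(F,g_y)\mid y\text{ is eligible and on}].
\]
We compare $R_i$, $U_1$, $U_0$ and $R_{i+1}$ in turn.

\emph{$U_1\le R_i+3\eps$.} In the experiment defining $R_i$, remove the probe of $x_i$ by deleting one of its fresh vertices. By (P3), this changes $\rho$ by at most $3\eps$. Now $g^{(i)}$ plays the role of that probe, and we have the experiment defining $U_1$ with $y=x_i$ and $x^y=x$.

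\emph{$U_0\le U_1+9^{r-1}\cdot60\eps s$.} Fix a level-$i$ block $B$, and fix every choice except the switches of the $a=p_i$ leaves in $W_B$. These are switches over $B$, which has size $q_i=s\sqrt a$. The bit $X_{y,v}$ affects only edges containing the center $v$. Probes are always present and avoid $B$. So Lemma~\ref{lem:fp} applies to the probes of the eligible leaves. Average and divide by the probability of eligibility, as before.

\emph{$R_{i+1}\le U_0+3(r-1)\eps$.} When $y$ is off, it lies in no main edge. Besides $g_y$, it lies only in probes of leaves of lower levels. Each such probe contains exactly one level-$i$ leaf. The conditioning in $U_0$ does not change the joint law of $y$ and the probes. So the expected number of other probes containing $y$ is $\sum_{j=2}^{i-1}|V_j|/|V_i|\le r-2$. Deleting one fresh vertex from each of them leaves $F_{-y}\cup\{g_y\}$. This changes $\rho$ by at most $3(r-2)\eps$ in expectation.

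In the experiment defining $R_{i+1}$, delete $x_i$. This leaves $F_{-x_i}\cup\{g^{(i+1)}\}$ and changes $\rho$ by at most $3\eps$. The two resulting patterns, with their distinguished edges, have the same law up to isomorphism. Indeed, $y$ is a fresh vertex of $F_{-y}\cup\{g_y\}$, and $F_{-y}$ depends neither on the switch of $y$ nor on $x^y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Claims~\ref{clm:ends}--\ref{clm:leaf} give
\[
\frac\beta2\le R_{r+1}\le A_r+120(r-1)9^{r-1}\eps s+3r^2\eps\le A_r+C_r\eps s\le\frac{9^{r-1}\Dh}{\mu s^{\alpha_r}}+\frac\beta4 .
\]
Hence $\Dh\ge\beta\mu s^{\alpha_r}/(4\cdot9^{r-1})=\Omega(\mu\eps^{-\alpha_r})$.

It remains to prove $\Dh=\Omega(D\eps^{-\alpha_{r-1}})$. For $r=2$, a star with $D$ edges gives $\Dh\ge\beta D$. For $r\ge3$, use patterns whose edges have size $r-1$. Realize each edge by $D$ records, and give each record one additional owner who owns nothing else. The resulting hypergraph is simple and has rank $r$. Properties (P1)--(P4) hold with $D$ in place of $\mu$. So the argument above applies with $r-1$ in place of $r$.
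\end{proof}

\section{A Rank-Independent Reduction by Subsampling}\label{sec:sampler}

In this section, rank and multiplicity are unrestricted. Fix $D\in\mathbb N$ and $\eps,\delta\in(0,1)$, and set
\[
L=\max\{2,\ln N\},\qquad \ell=\ln(2/\delta),\qquad p=\frac{\eps^2}{8100\,\ell LD}.
\]
For a hypergraph $G$, define a polytope and a concave objective by
\[
\mathcal M(G)=\Big\{w\in[0,1]^G:\sum_{e\ni v}w_e\le D\text{ for all }v\Big\},\qquad f(w)=\sum_ew_e(L+1-\ln w_e),
\]
where $0\ln0=0$. We pad vectors with zeros, so that $\mathcal M(G_{-v})\subseteq\mathcal M(G)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 2: the sampler $\cS$.} \quad Input: any hypergraph $G$.
\begin{enumerate}
\item If $G$ is $D$-bounded, let $w(G)$ be the all-ones vector. Otherwise, deterministically find a point $w(G)\in\mathcal M(G)$ with $f(w(G))\ge\max_{\mathcal M(G)}f-1$.
\item Keep each record $e$ independently with probability $p\cdot w_e(G)$.
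\end{enumerate}
\end{minipage}}
\end{center}

Step 1 takes polynomial time by the ellipsoid method. Since $f$ is increasing in each coordinate on $[0,1]$, the all-ones vector is the exact maximizer when $G$ is $D$-bounded.

\begin{theorem}\label{thm:sampler}
On $D$-bounded inputs, Algorithm 2 keeps each record independently with probability $p$. On every input, $\E|\cS(G)|\ge p\cdot\OPT_D(G)/4$. If $\cA$ is $(1,\delta_0)$-record-DP, then $\cA\circ\cS$ is $(\eps,\delta+\delta_0)$-node-DP on all hypergraphs.
\end{theorem}

If $w\geq0$ has at most $N$ coordinates and sum $\sigma$, then by concavity
\begin{equation}\label{eq:ent}
f(w)\le\sigma\big(L+1+\ln(N/\sigma)\big)\le2L\sigma+\sigma(1-\ln\sigma)\le2L\sigma+1 .
\end{equation}

\begin{lemma}\label{lem:hellinger}
For all $G$ and $v$, we have $\sum_e\big(\sqrt{w_e(G)}-\sqrt{w_e(G_{-v})}\big)^2\le9LD$.
\end{lemma}
\begin{proof}
Let $w^*$ maximize $f$ on $\mathcal M(G)$. Its coordinates are positive, because $f$ has infinite slope at zero. For any $w\in\mathcal M(G)$, first-order optimality gives $\langle\nabla f(w^*),w^*-w\rangle\ge0$. Hence
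\begin{equation}\label{eq:strong}
f(w^*)-f(w)\ge\sum_e\Big(w_e\ln\frac{w_e}{w_e^*}-w_e+w_e^*\Big)\ge\big\|\sqrt w-\sqrt{w^*}\big\|_2^2,
\end{equation}
where the last step uses $\ln x\ge2(1-x^{-1/2})$.

Let $w^\circ$ maximize $f$ on $\mathcal M(G_{-v})$. Setting the weights of $v$'s records in $w^*$ to zero gives a point of $\mathcal M(G_{-v})$. Those weights sum to at most $D$, so \eqref{eq:ent} gives $f(w^*)-f(w^\circ)\le2LD+1$. By \eqref{eq:strong}, $\|\sqrt{w^\circ}-\sqrt{w^*}\|_2\le\sqrt{2LD+1}$. Applying \eqref{eq:strong} to $G$ and to $G_{-v}$ also shows that $\sqrt{w(G)}$ and $\sqrt{w(G_{-v})}$ are within distance 1 of $\sqrt{w^*}$ and $\sqrt{w^\circ}$. The lemma follows, since $\sqrt{2LD+1}+2\le3\sqrt{LD}$ when $LD\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
The first claim is immediate. For the second, we may assume $m=\OPT_D(G)\ge1$. The indicator vector of an optimal subset has value $(L+1)m$. So \eqref{eq:ent} gives
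\[
2L\sum_ew_e(G)\ge(L+1)m-2\ge(L-1)m\ge Lm/2 .
\]

For privacy, let $w=w(G)$ and $w'=w(G_{-v})$. By Lemma~\ref{lem:hellinger},
\begin{equation}\label{eq:budget}
p\sum_e\big(\sqrt{w_e}-\sqrt{w'_e}\big)^2\le\frac{\eps^2}{900\,\ell}.
\end{equation}
Put $\lambda=4\ell/\eps\geq1$ and $\eta=1/(2\lambda)$. Call a record \emph{calm} if $w_e,w'_e>0$ and $|\ln(w_e/w'_e)|\le\eta$. Let $w''$ agree with $w'$ on calm records and with $w$ on the others. Let $S,S',S''$ be the samples drawn with probabilities $pw,pw',pw''$.

\emph{Calm records.} All sampling probabilities are at most $1/2$. So the log-odds of keeping a calm record differ between $S$ and $S''$ by some $u_e$ with $|u_e|\le2|\ln(w_e/w'_e)|\le1/\lambda$. For $|x|\le1$ we have $x^2\le7(e^{x/2}-1)^2$. Hence
\[
\max\{w_e,w'_e\}\,u_e^2\le28\big(\sqrt{w_e}-\sqrt{w'_e}\big)^2 .
\]
Let $R$ be the likelihood ratio between $S$ and $S''$, in either direction. Lemma~\ref{lem:coin}(1) and \eqref{eq:budget} give $\E R^\lambda\le\exp(56\lambda^2\eps^2/(900\ell))\le e^\ell$. So $\Pr[R>e^{\eps/2}]\le e^{-\ell}=\delta/2$, and $\cA(S)\approx_{\eps/2,\delta/2}\cA(S'')$.

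\emph{Other records.} For a record that is not calm,
\[
|w_e-w'_e|\le\coth(\eta/4)\big(\sqrt{w_e}-\sqrt{w'_e}\big)^2\le\frac5\eta\big(\sqrt{w_e}-\sqrt{w'_e}\big)^2 .
\]
By \eqref{eq:budget}, $\|pw''-pw'\|_1\le\eps/20$. Fix an event $Y$. Let $\psi(q)$ be the probability that the output of $\cA$ lies in $Y$ when records are sampled independently with probabilities $q$. As a function of one coordinate, $\psi=(1-q_e)\psi_0+q_e\psi_1$. Record-DP gives $|\psi_1-\psi_0|\le(e-1)\min\{\psi_0,\psi_1\}+\delta_0\le2\psi+\delta_0$. So moving one coordinate by $\Delta$ multiplies $\psi+\delta_0/2$ by at most $1+2|\Delta|$. Moving between $pw''$ and $pw'$, in either direction, multiplies it by at most $e^{\eps/10}$. Thus $\cA(S'')\approx_{\eps/10,\delta_0/10}\cA(S')$.

Chaining the two comparisons gives $\cA(S)\approx_{\eps,\delta+\delta_0}\cA(S')$.
\end{proof}

\end{document}
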